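\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PReg}{\overline{\mathrm{Reg}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Bandit Principal Component Analysis:\\
The Exact Minimax Rate and High-Probability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of bandit PCA against adaptive adversaries up to universal
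constants. For every dimension $d\ge2$, rank $r\le d$ and horizon $T$, it is of order
\[
\min\Bigl\{T,\ r\sqrt{dT\log\bigl(e+T/(r^2d)\bigr)}\Bigr\}.
\]
The best previous upper and lower bounds were a factor of order $\log^4T\sqrt{\log d}$ apart, and
concerned only the pseudo-regret. Our upper bound holds for the regret against the best vector on
the realized loss sequence. It holds in expectation and, with an extra factor of
$\sqrt{\log(3/\delta)}$, with probability $1-\delta$. This answers a question of Kot{\l}owski and
Neu. The algorithm allows indefinite losses of nuclear norm at most $r$, while the lower bound uses
only positive semidefinite gains of rank at most $r$.
\end{abstract}

\section{Introduction}

Suppose that a signal $x_t\in\real^d$ changes over time and can be accessed only through one
intensity measurement $(w_t^\top x_t)^2$ per round, along a unit vector $w_t$ of our choice. We
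would like to collect almost as much intensity as the best fixed direction does. \citet{KN19}
introduced this online form of phase retrieval under the name \emph{bandit PCA}. In their general
model, an adversary picks a symmetric loss matrix $L_t$, and the learner pays and observes
$w_t^\top L_tw_t$.

For losses of rank $r$, their main result bounds the pseudo-regret by $O(d\sqrt{rT\log T})$, and for
$r=d$ they give a lower bound of order $d\sqrt{T/\log T}$. They ask for the minimax rate, and for
guarantees that hold with high probability. \citet{BOS26} recently found the polynomial part of the
rate. For positive semidefinite gains of rank $r$, they place the minimax pseudo-regret between
\[
\frac{c}{\log(eT)}\min\Bigl\{T,\ r\sqrt{dT/\log(ed)}\Bigr\}
\qquad\text{and}\qquad Cr\sqrt{dT}\,\log^3(edT).
\]

In this paper we improve both of these bounds until they meet. Writing
\[
\Lambda=\log\Bigl(e+\frac{T}{r^2d}\Bigr),
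\]
we show that the minimax rate is $\min\{T,r\sqrt{dT\Lambda}\}$ for all values of the parameters. In
particular, a logarithm is unavoidable: already the rank-one problem is harder than the $d$-armed
bandit, whose minimax pseudo-regret is of order $\sqrt{dT}$ \citep{AB10}. We also strengthen the
type of guarantee. A pseudo-regret bound compares the learner with a vector fixed before the game,
and against an adaptive adversary this may be far from the best vector in hindsight. Our algorithm
competes with the latter, in expectation and with high probability.

The algorithm maintains a density matrix, as its predecessors do, but departs from the
log-determinant regularizer. It uses a potential built from the square root of the effective
dimension, which gives more weight to the leading eigendirections. This makes the estimation
variance summable over all spectral scales. The same potential pays for a matrix-valued bonus, and
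we show that the bonus dominates the estimation error in all directions at once. The lower bound
chains about $\Lambda$ estimation problems. They take place at decreasing angular scales, on
subspaces of nonincreasing dimension, and share a single comparator.

\subsection{Related work}

Online PCA with full information was developed by \citet{WK08}, and a stochastic bandit version
with additive noise was studied by \citet{LH21}. The work closest to ours is that of \citet{BOS26},
and we take two ideas from it. The first is to sample uniformly from leading eigenspaces and to
estimate the loss matrix in L-shaped pieces. We do this without their epochs and without separate
treatment of the diagonal. The second is to prove a lower bound with an adaptive adversary that
forces the learner to estimate a hidden subspace. Nested stages were used by \citet{LWZ19} to obtain
logarithmic factors in lower bounds for linear contextual bandits. Our estimation bound is an
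instance of the van Trees inequality \citep{GL95}.

High-probability bounds are known for general linear bandits. Running the exponential weights
method of \citet{ZL22} on a net of the sphere gives $\widetilde O(d^{3/2}\sqrt T)$ for bandit PCA,
but this takes exponential time and does not improve with the rank. Cancelling estimation errors
with a negative term in the regret is an idea of \citet{LLWZ20} and \citet{ZL22}, and our bonus is a
variant of their constructions. For linear bandits on the Euclidean ball, \citet{Mayo26} avoids a
union bound by normalizing the noise with a growing matrix, whose growth acts as a contraction. We
use this device for matrix-valued noise, together with a barrier function of the kind used by
\citet{BSS12} and \citet{ALO15}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the
spectral, Frobenius and nuclear norms. Also, $\ip{X}{Y}=\tr(X^\top Y)$, $i\vee j=\max\{i,j\}$ and
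$i\wedge j=\min\{i,j\}$. The positive part of a number or symmetric matrix $X$ is $X_+$. A density
matrix is a positive semidefinite matrix of unit trace. The letters $c,C$ denote positive universal
constants that may change between occurrences, and $C_p$ depends only on $p$.

\section{Preliminaries}

Fix $d\ge2$ and $1\le r\le d$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item the adversary picks a symmetric $L_t\in\real^{d\times d}$, which may depend on all earlier
rounds;
\item the learner draws a unit vector $w_t$ without seeing $L_t$;
\item the learner pays and observes $\ell_t=w_t^\top L_tw_t$.
\end{enumerate}
The symbols $\E_t$ and $\Prob_t$ denote conditioning on the earlier rounds and on $L_t$. We consider
two classes of losses,
\[
\mathcal L_r=\{L=L^\top:\|L\|\le1,\ \|L\|_*\le r\},\qquad
\mathcal G_r=\{-G:0\preceq G\preceq I,\ \operatorname{rank}G\le r\},
\]
where $r$ is an integer in the second case. Note that $\mathcal G_r\subset\mathcal L_r$. The
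\emph{regret} and the \emph{pseudo-regret} are
\[
\Reg_T=\max_{|u|=1}\sum_{t=1}^T(\ell_t-u^\top L_tu),\qquad
\PReg_T=\max_{|u|=1}\E\sum_{t=1}^T(\ell_t-u^\top L_tu).
\]
They satisfy $\PReg_T\le\E\Reg_T$ and $\Reg_T\le2T$.

\section{Algorithm and main results}

The algorithm has an exploration rate $\gamma\in(0,\gamma_0]$, where $\gamma_0\le4^{-4}$ is a small
universal constant, and a learning rate $\eta$. Throughout, we set
\[
h=\log(e/\gamma),\qquad D=d/\gamma,\qquad \nu=\gamma/r^2,
\qquad\text{and assume}\quad 0<\eta\le\nu.
\]

\subsection{The potential}

For $A\succ0$ and $s>0$, let $n_A(s)=s\tr(A+sI)^{-1}\le d$ be the effective dimension of $A$ at scale
$s$. The function $c_A(s)=\sqrt{d/n_A(s)}$ is decreasing and at least $1$. Define
\[
\Phi(A)=2\int_0^D\sqrt{d\,n_A(s)}\,\frac{\mathrm ds}{s},\qquad
W(A)=-\nabla\Phi(A)=\int_0^Dc_A(s)(A+sI)^{-2}\,\mathrm ds.
\]
Both integrands are $O(s^{-1/2})$ near zero. The function $\Phi$ is nonnegative. It is convex because
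$a\mapsto a^{-1/2}$ is operator convex and $\sqrt{n_A(s)/s}$ is the maximum of
$\ip{V}{(A+sI)^{-1/2}}$ over $V\succeq0$ with $\|V\|_F\le1$. It tends to infinity as
$\lambda_{\min}(A)\to0$, since $n_A(s)\ge s/(s+\lambda_{\min}(A))$. Hence, for symmetric $M$, the
minimum in
\[
\Psi(M)=\min_{\theta>-\lambda_{\min}(M)}\bigl\{\theta+\Phi(M+\theta I)\bigr\}
\]
is attained. The first-order condition says that $W(M+\theta I)$ is a density matrix at the
minimizer.

\subsection{Sampling and loss estimation}

In round $t$ the algorithm holds a matrix $A_t\succ0$ for which $W_t=W(A_t)$ is a density matrix.
\emph{All coordinates in round $t$ refer to an orthonormal eigenbasis of $A_t$.} Suppressing $t$, we
write $A_t=\diag(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$, so that
$W_t=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Let
$\mu_i=(1-\gamma)\lambda_i+\gamma/d$ and $\mu_{d+1}=0$.

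We draw $K\in\{1,\dots,d\}$ with $\Prob_t(K=k)=k(\mu_k-\mu_{k+1})$, and then draw $w_t$ uniformly from
the unit sphere of the first $K$ coordinates. This gives
\[
\E_t[w_tw_t^\top]=(1-\gamma)W_t+\frac\gamma dI,\qquad
q_j:=\Prob_t(K\ge j)=\sum_{i=1}^d\mu_{i\vee j}\ge\gamma.
\]
The raw loss estimate is $\hL_t=y_tZ_t$, where
\[
y_t=K\ell_t,\qquad
(Z_t)_{ij}=\frac{(K+2)w_{t,i}w_{t,j}-\ind{i=j}}{2q_{i\vee j}}\,\ind{i\vee j\le K}.
\]
We discard the estimate when it is unusually large. Using the local norm
\[
\|X\|_t^2=\sum_{i,j}\frac{\lambda_{i\wedge j}+1/d}{a_{i\vee j}}\,X_{ij}^2,
\]
we set
\begin{equation}\label{eq:trunc}
\tL_t=\hL_t\,\ind{|y_t|\le12rh\ \text{ and }\ \|\hL_t\|_t\le\nu^{-3/4}}.
\end{equation}

The last ingredient is an increasing sequence of matrices $H_t\succeq A_t$, whose increments $B_t$
are subtracted from the losses as a bonus.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
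\textbf{Algorithm 1.} Set $M_0=0$ and $H_0=dI$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\theta_t$ attain $\Psi(M_{t-1})$. Set $A_t=M_{t-1}+\theta_tI$ and $W_t=W(A_t)$.
\item Set $B_t=A_t^{1/2}\bigl(I-A_t^{-1/2}H_{t-1}A_t^{-1/2}\bigr)_+A_t^{1/2}$ and $H_t=H_{t-1}+B_t$.
\item Draw $K$ and $w_t$, observe $\ell_t$, and compute $\tL_t$ by \eqref{eq:trunc}.
\item Set $M_t=M_{t-1}+\eta\tL_t-\frac14B_t$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Upper bounds on the regret}

\begin{theorem}\label{thm:upper}
Suppose that $L_t\in\mathcal L_r$ for all $t$. For every $x\ge1$, with probability at least
$1-3e^{-x}$, Algorithm~1 satisfies
\[
\Reg_T\le C\Bigl(\frac{dh}{\eta}+\gamma T+\eta r^2Tx+\frac{\eta dx^2}{\nu^2}\Bigr).
\]
\end{theorem}

In the next statement, the learner plays arbitrarily if the prescribed $\gamma$ exceeds $\gamma_0$.

\begin{corollary}\label{cor:upper}
Suppose that $L_t\in\mathcal L_r$ for all $t$.
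\begin{enumerate}
\item[(a)] If $\gamma=r\sqrt{d\Lambda/T}$ and $\eta=\nu$, then $\E\Reg_T\le Cr\sqrt{dT\Lambda}$.
\item[(b)] Let $\delta\in(0,1)$ and $x=\log(3/\delta)$. If $\gamma=r\sqrt{d\Lambda x/T}$ and
$\eta=\nu/x$, then with probability at least $1-\delta$,
\[
\Reg_T\le Cr\sqrt{dT\Lambda\log(3/\delta)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Both bounds have the form $C\gamma T$, so they are trivial if $\gamma>\gamma_0$. Otherwise, note that
$h\le2\Lambda$. In case (b), each of the four terms in Theorem~\ref{thm:upper} is at most $2\gamma T$.
In case (a), the theorem gives $\Prob(\Reg_T>C\gamma Tx^2)\le3e^{-x}$ for all $x\ge1$, and we integrate
this tail.
\end{proof}

\subsection{Lower bound on the regret}

\begin{theorem}\label{thm:lower}
For all integers $d\ge2$, $1\le r\le d$ and $T\ge1$, and for every learner, there is an adaptive
adversary with losses in $\mathcal G_r$ such that
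\[
\PReg_T\ge c\min\bigl\{T,\ r\sqrt{dT\Lambda}\bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Corollary~\ref{cor:upper}(a), it gives the
minimax rate.

\begin{corollary}
Over either $\mathcal G_r$ or $\mathcal L_r$, the minimax values of $\PReg_T$ and of $\E\Reg_T$ are
within universal constant factors of $\min\{T,r\sqrt{dT\Lambda}\}$.
\end{corollary}

\section{Analysis}

We first bound the regret on the estimated losses, keeping a negative term proportional to $H_T$.
We then show that this term absorbs the estimation error. Both steps rely on the following
properties of the spectrum.

\begin{lemma}\label{lem:spectrum}
In every round:
\begin{enumerate}
\item[(a)] $a_i\lambda_i$ is nonincreasing in $i$, $\sum_ia_i\lambda_i\le2d$, and
$1/a_i\le\lambda_i+\gamma/d$;
\item[(b)] $1/(a_jq_j)\le\pi_j$, where $\pi_j=4(j^2d)^{-1/3}$.
\end{enumerate}
\end{lemma}
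\begin{proof}
Write $A=A_t$. We have $a_i\lambda_i=\int_0^{D/a_i}c_A(a_is)(1+s)^{-2}\mathrm ds$, which decreases as
$a_i$ grows. Next, $\sum_ia_i\lambda_i=\int_0^D\sqrt{d/n_A(s)}\,n_A'(s)\,\mathrm ds\le2d$. Since
$c_A\ge1$, we also have $\lambda_i\ge1/a_i-1/(a_i+D)\ge1/a_i-\gamma/d$. This proves (a).

If $a_j>D$, then $a_jq_j\ge D\gamma=d$ and (b) holds. Suppose that $a_j\le D$. By (a),
$\mu_i\ge1/(2a_i)$, so
\[
a_jq_j\ge\frac12\sum_i\frac{a_j}{a_{i\vee j}}\ge\frac{n_A(a_j)}2.
\]
Restricting the integral for $\lambda_j$ to $[0,a_j]$ gives $\lambda_j\ge c_A(a_j)/(2a_j)$, so also
\[
a_jq_j\ge ja_j\mu_j\ge\frac j4\sqrt{d/n_A(a_j)}.
\]
Multiplying the first bound by the square of the second yields $(a_jq_j)^3\ge j^2d/32$.
\end{proof}

Part (b) is the reason for our choice of $\Phi$. It gives $\sum_j1/(a_jq_j)\le\sum_j\pi_j\le12$,
whereas for the log-determinant potential the first sum can be of order $\log d$.

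Part (a) shows that the local norm controls several quantities. For symmetric $X$ and $m>0$, each of
\begin{equation}\label{eq:norms}
\begin{gathered}
\tr(W_tXA_t^{-1}X),\qquad \|A_t^{-1/2}XA_t^{-1/2}\|_F^2,\\
\frac md\|(A_t+mI)^{-1/2}X(A_t+mI)^{-1/2}\|_F^2,\qquad \frac{\ip{W_t}{X}^2}{2d}
\end{gathered}
\end{equation}
is at most $\|X\|_t^2$. For the first three, compare the coefficients of $X_{ij}^2$. For the last,
use $(\sum_j\lambda_jX_{jj})^2\le(\sum_ja_j\lambda_j)(\sum_j\lambda_jX_{jj}^2/a_j)$.

\subsection{Analysis of the potential and the bonus}

\begin{lemma}\label{lem:smooth}
If $A\succ0$ and $X\succeq-A/2$, then
\[
\Phi(A+X)\le\Phi(A)-\ip{W(A)}{X}+2\tr\bigl(W(A)XA^{-1}X\bigr).
\]
\end{lemma}
\begin{proof}
Let $R=(A+sI)^{-1}$ and $R'=(A+X+sI)^{-1}$. Concavity of the square root gives
$\Phi(A+X)-\Phi(A)\le\int_0^Dc_A(s)\tr(R'-R)\,\mathrm ds$. Now use the identity $R'-R=-RXR+RXR'XR$
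and the bound $R'\preceq2A^{-1}$.
\end{proof}

\begin{lemma}\label{lem:bonus}
We have $0\preceq B_t\preceq A_t\preceq H_t$ and $\ip{W_t}{B_t}\le\Phi(H_{t-1})-\Phi(H_t)$.
\end{lemma}
\begin{proof}
Write $A,B,H$ for $A_t,B_t,H_t$, and let $P=A^{-1/2}H_{t-1}A^{-1/2}\succ0$. Then
$H=A^{1/2}(P+(I-P)_+)A^{1/2}$, and the order relations follow. The matrix $P+(I-P)_+$ acts as the
identity on the range of $(I-P)_+$. Hence $H^{-1}B=A^{-1}B$, and
\[
V:=A^{-1}BA^{-1}=H^{-1}BH^{-1}\succeq0.
\]
For $\sigma>0$, the matrix $\int_0^\sigma A^2(A+sI)^{-2}\mathrm ds=(A^{-1}+\sigma^{-1}I)^{-1}$ is
increasing in $A$ for the semidefinite order. The decreasing function $c_H$ on $(0,D]$ is a
nonnegative mixture of indicators of intervals $(0,\sigma]$. Moreover, $c_A\le c_H$ because
$A\preceq H$. Therefore
\[
AW(A)A\preceq\int_0^Dc_H(s)A^2(A+sI)^{-2}\mathrm ds
\preceq\int_0^Dc_H(s)H^2(H+sI)^{-2}\mathrm ds=HW(H)H.
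\]
Taking the inner product with $V$ gives $\ip{W(A)}{B}\le\ip{W(H)}{B}$. By convexity, the right-hand
side is at most $\Phi(H-B)-\Phi(H)$.
\end{proof}

\begin{lemma}\label{lem:estregret}
For every density matrix $U$,
\[
\sum_{t=1}^T\ip{W_t-U}{\tL_t}\le\frac{8dh}{\eta}+4\eta\sum_{t=1}^T\|\tL_t\|_t^2
-\frac{\ip{U}{H_T}}{4\eta}.
\]
\end{lemma}
\begin{proof}
Let $X=\eta\tL_t-B_t/4$. Since $\eta\|\tL_t\|_t\le\nu^{1/4}\le1/4$, \eqref{eq:norms} and
Lemma~\ref{lem:bonus} give $X\succeq-A_t/2$. Since $B_tA_t^{-1}B_t\preceq B_t$, we also have
$\tr(W_tXA_t^{-1}X)\le2\eta^2\|\tL_t\|_t^2+\ip{W_t}{B_t}/8$. Use $\theta_t$ as a candidate in the
definition of $\Psi(M_t)$ and apply Lemma~\ref{lem:smooth}:
\[
\Psi(M_t)-\Psi(M_{t-1})\le-\eta\ip{W_t}{\tL_t}+4\eta^2\|\tL_t\|_t^2+\tfrac12\ip{W_t}{B_t}.
\]
We sum over $t$. By Lemma~\ref{lem:bonus},
\[
\sum_t\ip{W_t}{B_t}\le\Phi(dI)=2d\int_0^D\frac{\mathrm ds}{\sqrt{s(s+d)}}
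\le2d\bigl(2+\log(1/\gamma)\bigr)\le4dh.
\]
Also, $\Psi(0)\le d+\Phi(dI)\le5dh$. Finally, $\Phi\ge0$ implies
\[
\Psi(M_T)\ge-\ip{U}{M_T}=-\eta\sum_t\ip{U}{\tL_t}+\tfrac14\ip{U}{H_T}-\tfrac d4.
\]
Combining these bounds proves the claim.
\end{proof}

\subsection{Analysis of the estimation error}

The basic properties of the estimator are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
We have $\|\E_t\tL_t-L_t\|\le C\gamma$ and $\E_t\|\tL_t\|_t^2\le Cr^2$.
\end{lemma}

Let $N_t=\tL_t-\E_t\tL_t$. The next lemma, proved in Appendix~\ref{app:step}, describes this noise in
directions that need not be aligned with $A_t$.

\begin{lemma}\label{lem:step}
Let $m,\rho>0$ satisfy $\rho^2d/m\le\nu^2$. Let $\Sigma\succeq A_t+mI$ and $U,R\succeq0$ be determined
before the draws of round $t$, with $\tr U\le1$ and $\tr R^{12}\le d$. Then
$\Delta=\rho\Sigma^{-1/2}N_t\Sigma^{-1/2}$ satisfies $\|\Delta\|\le1$ and
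\[
\E_t\tr(U\Delta R\Delta)\le\frac{C\rho^2r^2}{m},\qquad
\Prob_t\bigl(\|R^{1/2}\Delta R^{1/2}\|_F>\tfrac12\bigr)\le\frac{C\rho^2r^2}{m}.
\]
\end{lemma}

We now control the accumulated noise. The matrix Freedman inequality would lose a factor of
$\sqrt{\log d}$ here, so we use a barrier function.

\begin{lemma}\label{lem:noise}
For every $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sum_{t=1}^TN_t\preceq\frac{H_T}{4\eta}+C\Bigl(\eta r^2Tx+\frac{\eta dx^2}{\nu^2}\Bigr)I.
\]
\end{lemma}
\begin{proof}
For symmetric $Y$, define
\[
\Xi(Y)=\min_{\theta>\|Y\|}\Bigl\{\theta+\frac1{11d}\sum_\pm\tr(\theta I\pm Y)^{-11}\Bigr\}.
\]
Then $\Xi(Y)\ge\|Y\|$ and $\Xi(0)\le2$. Shifting $\theta$ by $\|\Delta\|$ shows that
$|\Xi(Y+\Delta)-\Xi(Y)|\le\|\Delta\|$. Since $\Xi$ is a nondecreasing function of the singular values,
$\Xi(JYJ^\top)\le\Xi(Y)$ whenever $\|J\|\le1$.

Fix $m,\rho$ as in Lemma~\ref{lem:step}, and set
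\[
\Sigma_t=H_t+mI,\qquad Y_t=\rho\,\Sigma_t^{-1/2}\Bigl(\sum_{s\le t}N_s\Bigr)\Sigma_t^{-1/2}.
\]
Then $Y_t=Y+\Delta$, where $\Delta=\rho\Sigma_t^{-1/2}N_t\Sigma_t^{-1/2}$ and $Y=JY_{t-1}J^\top$ with
$J=\Sigma_t^{-1/2}\Sigma_{t-1}^{1/2}$. The matrices $Y$ and $\Sigma_t\succeq A_t+mI$ are determined
before the draws of round $t$. As $\|J\|\le1$, we have $\Xi(Y)\le\Xi(Y_{t-1})$.

Let $\theta$ attain $\Xi(Y)$, and put $R_\pm=(\theta I\pm Y)^{-1}$ and $U_\pm=R_\pm^{12}/d$. The
first-order condition is $\tr U_++\tr U_-=1$. Let $\mathcal E$ be the event that both matrices
$P_\pm=\pm R_\pm^{1/2}\Delta R_\pm^{1/2}$ have Frobenius norm at most $1/2$. The Lieb--Thirring
inequality states that $\tr(R^{1/2}SR^{1/2})^p\le\tr(R^pS^p)$ for $R,S\succeq0$ and $p\ge1$
\citep[Section~IX.2]{Bhatia97}. Also, $(1+z)^{-11}\le1-11z+Cz^2$ for $|z|\le1/2$. Thus, on
$\mathcal E$,
\begin{align*}
\tr\bigl(\theta I\pm(Y+\Delta)\bigr)^{-11}
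&\le\tr\bigl(R_\pm^{11}(I+P_\pm)^{-11}\bigr)\\
&\le\tr R_\pm^{11}\mp11d\ip{U_\pm}{\Delta}+Cd\tr(U_\pm\Delta R_\pm\Delta).
\end{align*}
Let $f=\Xi(Y+\Delta)-\Xi(Y)$ and $g=\ip{U_--U_+}{\Delta}$. Both lie in $[-1,1]$, and the last display
gives
\[
(f-g)_+\le C\sum_\pm\tr(U_\pm\Delta R_\pm\Delta)+2\cdot\mathbf 1_{\mathcal E^c}.
\]
Moreover, $\E_tg=0$ and $g^2\le2\sum_\pm\tr(U_\pm\Delta^2)$. We use $e^f\le1+g+g^2+e(f-g)_+$ and
apply Lemma~\ref{lem:step} with $R=R_\pm$ and with $R=I$. This gives
$\E_te^f\le1+C_1\rho^2r^2/m$ for a universal constant $C_1$, and hence
\[
\E\exp\|Y_T\|\le\E\exp\Xi(Y_T)\le\exp\bigl(2+C_1\rho^2r^2T/m\bigr).
\]
Choose $\rho=4(C_1+3)\eta x$ and $m=\rho^2(r^2T/x+d/\nu^2)$. By Markov's inequality, with probability
at least $1-e^{-x}$ we have $\|Y_T\|\le(C_1+3)x$. On this event,
$\sum_tN_t\preceq(H_T+mI)/(4\eta)$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:upper}}

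Let $U=uu^\top$ for a unit vector $u$, and set $z_t=\ell_t-\E_t\ell_t-\ip{W_t}{N_t}$. Since
$\E_t\ell_t\le\ip{W_t}{L_t}+2\gamma$, Lemma~\ref{lem:est} gives
\[
\ell_t-\ip{U}{L_t}\le C\gamma+z_t+\ip{W_t-U}{\tL_t}+\ip{U}{N_t}.
\]
We sum over $t$ and apply Lemmas~\ref{lem:estregret} and~\ref{lem:noise}. The terms containing $H_T$
cancel for all $u$ simultaneously. With probability at least $1-e^{-x}$, we obtain
\[
\Reg_T\le C\Bigl(\frac{dh}\eta+\gamma T+\eta r^2Tx+\frac{\eta dx^2}{\nu^2}\Bigr)
+4\eta\sum_t\|\tL_t\|_t^2+\sum_tz_t.
\]
By the inequality of \citet{Freedman75}, a sum of $T$ martingale differences, bounded by $b$ and with
conditional variances at most $v$, is at most $\sqrt{2vTx}+bx$ with probability at least $1-e^{-x}$.
We apply it twice.

The variables $\|\tL_t\|_t^2$ lie in $[0,\nu^{-2}]$ and have conditional means at most $Cr^2$, so
their sum is at most $C(r^2T+x/\nu^2)$. By \eqref{eq:norms} and Lemma~\ref{lem:est}, we have
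$|z_t|\le C\sqrt d/\nu$ and $\E_tz_t^2\le Cdr^2$, so
\[
\sum_tz_t\le C\Bigl(r\sqrt{dTx}+\frac{\sqrt d\,x}{\nu}\Bigr)
\le C\Bigl(\frac d\eta+\eta r^2Tx+\frac{\eta dx^2}{\nu^2}\Bigr).
\]
A union bound over the three events completes the proof. \qed

\subsection{Computational cost}

A round uses $O(d^2)$ memory, two eigendecompositions and a constant number of matrix products. The
remaining work involves only the eigenvalues: $\theta_t$ minimizes a convex function of one variable,
and each $\lambda_i$ is a one-dimensional integral. Our analysis assumes that these operations are
exact.

\section{Discussion}

\paragraph{High-probability bounds.}
\citet{KN19} observed that the usual bonuses lead to the term $\E_t\ip{W_t}{\hL_t^2}$, which can be as
large as $1/\lambda_{\min}(W_t)$. Our bonus does not pay for the variance in each round. It is charged
only when $A_t$ exceeds $H_{t-1}$ in some direction, and Lemma~\ref{lem:bonus} shows that the charges
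telescope. We do not claim that the dependence on $\delta$ in Corollary~\ref{cor:upper}(b) is optimal.

\paragraph{Data-dependent bounds.}
If $\|L_t\|\le1$ and $\|L_t\|_F^2\le s$ in every round, with $1\le s\le d$, then
$\|L_t\|_*\le\sqrt{ds}$. Corollary~\ref{cor:upper} therefore extends the $O(d\sqrt{sT\log T})$ bound
of \citet{KN19} from pseudo-regret to regret. Their result needs the Frobenius bound only on average
over the rounds, and their sparse method runs in $\widetilde O(d)$ time per round. We do not know
whether these two features can be combined with our guarantees.

\paragraph{The role of adaptivity.}
The adversary in Theorem~\ref{thm:lower} reacts to the learner's past actions, as does that of
\citet{BOS26}. Our upper bounds also apply to oblivious adversaries, but we make no claim of
optimality for that smaller class.

\appendix
\section{Omitted proofs}

\subsection{The proof of Lemma~\ref{lem:est}}\label{app:est}

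We condition on the past and on $L_t$, and drop the index $t$ except in the local norm. Given $K=k$,
the vector $\xi=\sqrt k\,w$ is uniform on the sphere of radius $\sqrt k$ in $\real^k$. We have
$y=\xi^\top L'\xi$, where the leading $k\times k$ block $L'$ of $L$ satisfies $\|L'\|\le1$ and
$\|L'\|_*\le r$. The moment identities
\[
\E[y\mid K=k]=\tr L',\qquad
\E[y\,\xi\xi^\top\mid K=k]=\frac{k}{k+2}\bigl(2L'+(\tr L')I\bigr)
\]
give $\E[\hL_{ij}\mid K]=L_{ij}\ind{i\vee j\le K}/q_{i\vee j}$. Thus $\E\hL=L$.

\paragraph{Moments.}
All $L^p$ norms below are conditional on $K=k$. A standard Gaussian vector $g\in\real^k$ can be
written as $\sqrt\tau\,\xi$, with $\tau$ independent of $\xi$ and $\E\tau=1$. By Jensen's inequality,
$\E f(\xi^\top S\xi)\le\E f(g^\top Sg)$ for every matrix $S$ and convex $f$. The standard moment bound
for Gaussian quadratic forms then gives
\[
\|\xi^\top S\xi\|_{L^p}\le C_p(|\tr S|+\|S\|_F),\qquad\text{and so}\qquad\|y\|_{L^p}\le C_pr.
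\]
Let $l_i$ be the eigenvalues of $L'$. The same comparison, with $S=(L'^2)^{1/2}$, gives
\begin{equation}\label{eq:mgf}
\E[e^{|y|/4}\mid K=k]\le\prod_i(1-|l_i|/2)^{-1/2}\le e^{r/2}.
\end{equation}
For $u,v\in\real^d$, let $S_{ij}=u_iv_j/q_{i\vee j}$ for $i,j\le k$. Then
$u^\top Zv=\frac{k+2}{2k}\xi^\top S\xi-\frac12\tr S$, and
\[
(\tr S)^2\le\sum_{i\le k}u_i^2\sum_{j\le k}\frac{v_j^2}{q_j^2}\le\|S\|_F^2.
\]
Hence $\|(u^\top Zv)^2\|_{L^p}\le C_p\|S\|_F^2$. Decomposing $U,V\succeq0$ into rank-one terms yields
\begin{equation}\label{eq:moment}
\|\tr(UZVZ)\|_{L^p}\le C_p\sum_{i,j\le k}\frac{U_{ii}V_{jj}}{q_{i\vee j}^2}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:moment} also holds for $\hL$ in place of $Z$, with an
extra factor $r^2$. Averaging over $K$ gives
\begin{equation}\label{eq:variance}
\E\tr(U\hL V\hL)\le Cr^2\sum_{i,j}\frac{U_{ii}V_{jj}}{q_{i\vee j}}.
\end{equation}
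Now apply the conditional bound to the individual entries of $\hL$, and use
$\sum_i(\lambda_i+1/d)=2$ and Lemma~\ref{lem:spectrum}(b):
\begin{equation}\label{eq:localmoment}
\bigl\|\,\|\hL\|_t^2\,\bigr\|_{L^p}\le C_pr^2\sum_{j\le k}\frac{\pi_j}{q_j}\le\frac{C_p}{\nu}.
\end{equation}
Averaging the first inequality over $K$, with $p=1$, gives
$\E\|\tL\|_t^2\le Cr^2\sum_j\pi_j\le Cr^2$.

\paragraph{Bias.}
By \eqref{eq:mgf}, $\Prob(|y|>12rh)\le e^{r/2-3rh}\le\gamma^3/r^2=\gamma^2\nu$. By
\eqref{eq:localmoment} with $p=6$, $\Prob(\|\hL\|_t>\nu^{-3/4})\le C\nu^3\le C\gamma^2\nu$. For a unit
vector $u$, \eqref{eq:variance} gives $\E(u^\top\hL u)^2\le C/\nu$. Therefore
\[
|u^\top\E[\hL-\tL]u|\le(C/\nu)^{1/2}(C\gamma^2\nu)^{1/2}\le C\gamma,
\]
which completes the proof. \qed

\subsection{The proof of Lemma~\ref{lem:step}}\label{app:step}

The matrix $J=\Sigma^{-1/2}(A_t+mI)^{1/2}$ has norm at most one, so $J^\top UJ$ and $J^\top RJ$ satisfy
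the hypotheses on $U$ and $R$. Since $\|R^{1/2}\Delta R^{1/2}\|_F^2=\tr(R\Delta R\Delta)$, it suffices
to treat $\Sigma=A_t+mI$. In this case \eqref{eq:norms} gives
$\|\Delta\|\le\rho\sqrt{d/m}\,\|N_t\|_t\le2\nu^{1/4}\le1$.

Let $b_i=1/(a_i+m)$. We will use the bounds
\begin{equation}\label{eq:weights}
\frac{b_ib_j}{q_{i\vee j}}\le\frac{\pi_{i\vee j}}m\le\frac{\pi_j}m,\qquad
\sum_jR_{jj}\le d,\qquad
\sum_jR_{jj}\pi_j\le d^{1/12}\Bigl(\sum_j\pi_j^{12/11}\Bigr)^{11/12}\le C.
\end{equation}
The first follows from Lemma~\ref{lem:spectrum}(b). The other two follow from H\"older's inequality
and $\sum_jR_{jj}^{12}\le\tr R^{12}\le d$.

Neither centering nor discarding estimates increases the expectation of a nonnegative quadratic form.
Thus \eqref{eq:variance} and \eqref{eq:weights} give
\[
\E_t\tr(U\Delta R\Delta)\le C\rho^2r^2\sum_{i,j}U_{ii}R_{jj}\frac{b_ib_j}{q_{i\vee j}}
\le\frac{C\rho^2r^2}m.
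\]

For the probability bound, let $F=\|R^{1/2}\Sigma^{-1/2}Z_t\Sigma^{-1/2}R^{1/2}\|_F$ and
$\omega=\sqrt{d/(m\gamma)}$. By \eqref{eq:trunc},
\begin{equation}\label{eq:F}
\|R^{1/2}\Delta R^{1/2}\|_F\le12\rho rh\,(F+\E_tF).
\end{equation}
From \eqref{eq:moment}, \eqref{eq:weights} and $q_j\ge\gamma$, we get $\E_t[F\mid K]\le C\omega$. Given
$K=k$, view $F$ as a function of $\xi=\sqrt k\,w_t$ on the ball of radius $\sqrt k$. The derivative of
$(Z_t)_{ij}$ in a unit direction $v$ is $\frac{k+2}{2k}(v_i\xi_j+\xi_iv_j)/q_{i\vee j}$. Hence $F$ has
Lipschitz constant at most
\[
3\|R\|\max_{v,\xi}\Bigl(\sum_{i,j\le k}\frac{b_ib_jv_i^2\xi_j^2}{q_{i\vee j}^2}\Bigr)^{1/2}
\le3d^{1/12}\Bigl(\frac{\pi_1d}{m\gamma}\Bigr)^{1/2}=6d^{-1/12}\omega.
\]
On the sphere of radius $\sqrt k$, a Lipschitz function minus its mean is sub-Gaussian, with parameter
at most $C$ times its Lipschitz constant \citep[Theorem~5.1.4]{Ver18}. Therefore
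$\E_t|F-\E_t[F\mid K]|^{12}\le C\omega^{12}/d$.

Put $\varepsilon=\rho rh\omega$, and note that $\varepsilon\le h\sqrt\gamma$. If $\gamma_0$ is small
enough, then $12\rho rh\,\E_t[F\mid K]\le C\varepsilon\le1/8$. By \eqref{eq:F}, the event in the lemma
then forces $12\rho rh(F-\E_t[F\mid K])>1/4$. By Markov's inequality, its probability is at most
\[
\frac{C\varepsilon^{12}}d=C\varepsilon^{10}\,\frac{h^2}{\gamma}\cdot\frac{\rho^2r^2}{m}
\le Ch^{12}\gamma^4\,\frac{\rho^2r^2}m\le\frac{C\rho^2r^2}m,
\]
as claimed. \qed

\subsection{The proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this subsection is independent of that used for the algorithm, and we work with gains
$G_t=-L_t$. The game is divided into phases. In each phase, the adversary hides a matrix $X$ and
rewards correlation with the part of $X$ that the learner has not yet learned. Learning $X$ requires
leaving a known subspace, which reduces the gain.

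\paragraph{Bounded noise.}
Fix $\kappa\in(0,1]$, and let
\[
k=\min\{\lfloor d/2\rfloor,\lceil r/\kappa\rceil\},\qquad b=r/d,\qquad
\chi(s)=\min\{1,(100-s)_+\}.
\]
Let $\phi$ denote the standard Gaussian density on matrices of the relevant size. For
$a\in[b,2\kappa+4b]$, set $D=r^{-1/2}\diag(\sqrt a\,I_k,\sqrt b\,I_{d-k})$. Let
$\Gamma\in\real^{d\times r}$ have density proportional to $\phi(\Gamma)\chi(\|D\Gamma\|)^2$, so that
$\|D\Gamma\|\le100$.

We have $a\le6$ and $ak\le6r$. Under $\phi$, the Chevet--Gordon inequality
\citep[Section~8.7]{Ver18} gives $\E\|D\Gamma\|\le\|D\|_F+\sqrt r\|D\|\le6$, so $\chi(\|D\Gamma\|)=1$
with probability at least $11/12$. The normalizing constant thus lies in $[11/12,1]$. By the
Cauchy--Schwarz inequality, every entry of $\Gamma$ has second moment between $1-\sqrt{3/12}=1/2$
and $2$.

The law of $\Gamma$ is invariant under left multiplication by $O(k)\times O(d-k)$. Hence
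\[
\E[D\Gamma\Gamma^\top D]=\diag(\bar aI_k,\bar bI_{d-k}),\qquad
\bar a\in[a/2,2a],\quad\bar b\in[b/2,2b].
\]
The difference $\bar a-\bar b$ is continuous in $a$. It vanishes at $a=b$ by rotation invariance, and
is at least $\kappa$ at $a=2\kappa+4b$. We fix $a$ so that $\bar a-\bar b=\kappa$. Checking the two
possible values of $k$, we obtain
\begin{equation}\label{eq:abar}
\bar a\ge\kappa,\qquad k\bar a\ge k(\kappa+b/2)\ge r/6.
\end{equation}
We also use a scalar noise $\sigma$ with density $f(s)=\cos^2(\pi s/2)\ind{|s|\le1}$, whose Fisher
information is $\pi^2$.

\paragraph{One phase.}
Let $X=\Gamma_0/(100\sqrt d)$, where $\Gamma_0\in\real^{(d-k)\times k}$ has density proportional to
$\phi(\Gamma_0)\chi(\|\Gamma_0\|/\sqrt d)^2$. The normalizing constant is again at least $11/12$. The
density $p_0$ of $X$ is Lipschitz and is supported on $\{\|X\|\le1\}$. Since $\chi$ and the spectral
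norm are $1$-Lipschitz, its Fisher information satisfies
\begin{equation}\label{eq:prior}
\E\|\nabla\log p_0(X)\|_F^2=4\int\|\nabla\sqrt{p_0}\|_F^2\le Cd\,(1/d+kd)\le Ckd^2.
\end{equation}
Fix $\rho\in(0,1/4]$. In round $t=1,\dots,n$ of the phase, let $\widehat X_t$ be the posterior mean of
$X$ given the earlier actions and feedback. Let $\Delta_t=X-\widehat X_t$, so that $\|\Delta_t\|\le2$.
With fresh independent copies $\sigma_t,\Gamma_t$ of the noise variables, the adversary plays
\[
G_t=10^{-5}e^{\sigma_t}S_tD\Gamma_t\Gamma_t^\top DS_t^\top,\qquad
S_t=\begin{pmatrix}I_k&0\\ \rho\Delta_t&I_{d-k}\end{pmatrix}.
\]
As $\|S_t\|\le3/2$, we have $-G_t\in\mathcal G_r$. Let $c_1=10^{-5}\E e^\sigma$. For a unit vector
$(x,z)\in\real^k\times\real^{d-k}$, the gain averaged over $\sigma_t$ and $\Gamma_t$ is
\begin{equation}\label{eq:gain}
c_1\bigl(\bar a-\kappa|z|^2+2\bar a\rho\,z^\top\Delta_tx+\bar a\rho^2|\Delta_t^\top z|^2\bigr).
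\end{equation}
Write $w_t=(x_t,z_t)$, and let $\zeta=\E\sum_{t\le n}|z_t|^2$.

\begin{lemma}\label{lem:vantrees}
There is a universal $c_2\in(0,1]$ such that, for every learner and every $t\le n$,
\[
\E\|\Delta_t\|_F^2\ge\frac{c_2k}{1+(\bar a\rho)^2\zeta/(r^2d)}.
\]
\end{lemma}
\begin{proof}
All densities below are conditional on the learner's random seed, and the final expectations also
average over the seed. For round $s$, define $\tau\in\real$ and $\varphi\in[0,\pi/2]$ by
\[
e^{\tau+\mathrm i\varphi}=\sqrt a\,|x_s+\rho\Delta_s^\top z_s|+\mathrm i\sqrt b\,|z_s|.
\]
We have $e^{2\tau}\ge b|S_s^\top w_s|^2\ge b/4$. Fixing the earlier feedback fixes $w_s$ and
$\widehat X_s$. Then $\tau$ and $\varphi$ are Lipschitz functions of $X$, and almost everywhere
\begin{equation}\label{eq:grad}
\|\nabla_X\tau\|_F^2+\|\nabla_X\varphi\|_F^2\le4\rho^2(a/b)|z_s|^2.
\end{equation}

Let $R_\varphi$ be the rotation by $\varphi$ in the plane of $e_1$ and $e_{k+1}$. By the invariance of
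$\Gamma_s$, the observed gain has the same conditional law as
$10^{-5}r^{-1}e^{\sigma_s+2\tau}|\Gamma_s^\top R_\varphi e_1|^2$. This is a fixed function of
$o_s=(\sigma_s+2\tau,R_\varphi^\top\Gamma_s)$. We may therefore generate the feedback from $o_s$
without changing the joint law of $X$, the actions and the feedback.

Given $X$ and the past, the density of $o_s$ at $(v,\Gamma)$ is proportional to
\[
f(v-2\tau)\,\phi(\Gamma)\,\chi(\|DR_\varphi\Gamma\|)^2,
\]
with the same normalizing constant as before. This density is Lipschitz in $(\tau,\varphi)$ and its
support is locally uniformly bounded, so its scores have mean zero. The Fisher information for $\tau$
is $4\pi^2$. For $\varphi$, note that $|\partial_\varphi\chi(\|DR_\varphi\Gamma\|)|$ is at most
$\|D\|$ times the Frobenius norm of two rows of $\Gamma$. The Fisher information for $\varphi$ is thus
at most $4\cdot\frac{12}{11}\cdot\frac ar\cdot2r\le C$. By \eqref{eq:grad}, the score of round $s$ with
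respect to $X$ has conditional second moment at most $C\rho^2(a/b)|z_s|^2$.

Let $p$ be the joint density of $(X,o_1,\dots,o_{t-1})$. The scores of the rounds are martingale
differences given $X$, so \eqref{eq:prior} gives
\[
\E\|\nabla_X\log p\|_F^2\le C\bigl(kd^2+\rho^2(a/b)\zeta\bigr).
\]
Since $p$ is Lipschitz and compactly supported in $X$, integration by parts gives
\[
\E\ip{X-\widehat X_t}{\nabla_X\log p}=-k(d-k).
\]
By the Cauchy--Schwarz inequality and $d-k\ge d/2$,
\[
\E\|\Delta_t\|_F^2\ge\frac{ck}{1+\rho^2a\zeta/(bkd^2)}.
\]
Finally, \eqref{eq:abar} gives $a/(bkd^2)\le2\bar a/(rkd)\le12\bar a^2/(r^2d)$.
\end{proof}

\paragraph{Chaining the phases.}
Let $\alpha=c_2/32$ and $T'=T/(r^2d)$, and set
\[
J=\max\{1,\lfloor\log_{32}T'\rfloor\},\qquad n=\lfloor T/J\rfloor,\qquad
\epsilon=\frac{\alpha}{16}\min\bigl\{1,\sqrt{J/T'}\bigr\}.
\]
Then $J\ge c\Lambda$, $nJ\ge T/2$ and $n\epsilon^2\le r^2d$. Also $\epsilon\le\alpha4^{-J-1}$: this is
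immediate if $J=1$, and follows from $T'\ge32^J$ otherwise.

We play $J$ phases of length $n$, followed by zero gains in any remaining rounds. Phase $j$ uses
\[
\beta_j=\alpha2^{-j-1},\qquad\kappa_j=\frac{\alpha\epsilon}{\beta_j^2}\le1,\qquad
\rho_j=\frac{\epsilon}{\bar a_j\beta_j},
\]
where $k_j$ and $\bar a_j$ are the quantities associated with $\kappa_j$. The sequence $k_j$ is
nonincreasing. Since $\bar a_j\ge\kappa_j$ and $\beta_j\le\alpha/4$,
\begin{equation}\label{eq:rho}
\rho_j\le\beta_j/\alpha\le1/4,\qquad
4\bar a_j\rho_j^2\le4\kappa_j\beta_j^2/\alpha^2\le\kappa_j/2.
\end{equation}

Before the game, the adversary independently draws, for each $j$, a matrix $X_j$ from the prior of
phase $j$ and a matrix $O_j$ that is Haar orthogonal on the first $k_j$ coordinates and fixes the
others. Define
\[
\Omega_j=\begin{pmatrix}0&-X_j^\top\\X_j&0\end{pmatrix},\qquad Q_1=I,\qquad
Q_{j+1}=Q_je^{\beta_j\Omega_j}O_j,\qquad u=Q_{J+1}e_1.
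\]
Phase $j$ is played with hidden matrix $X_j$, in the orthonormal basis given by the columns of $Q_j$.
This basis and all earlier phases are independent of $X_j$. We regard them as part of the learner's
seed, both in defining the posterior mean and in applying Lemma~\ref{lem:vantrees}.

The coordinates of $u$ in phase $j$ are $u^{(j)}=Q_j^\top u$. They satisfy
$u^{(j)}=e^{\beta_j\Omega_j}O_ju^{(j+1)}$ and $u^{(J+1)}=e_1$. The rotation $e^{\beta_j\Omega_j}$ moves
a unit vector by at most $\beta_j$. Since $k_{j+1}\le k_j$ and $2\beta_{j+1}=\beta_j$, backward
induction shows that $O_ju^{(j+1)}$ and $u^{(j)}$ are within $\beta_j$ and $2\beta_j$, respectively, of
the span of the first $k_j$ coordinates.

\paragraph{The regret in one phase.}
Fix $j$ and drop it from the notation. Write $v=O_ju^{(j+1)}=(v_1,v_2)$ and $u^{(j)}=(x,z)$. The vector
$v$ is independent of $X$ and of all play up to the end of the phase. By Haar invariance and
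$|v_2|\le\beta$,
\[
\E[v_1v_2^\top]=0,\qquad\E[v_1v_1^\top]=\frac{\E|v_1|^2}{k}I_k,\qquad\E|v_1|^2\ge\frac12.
\]
As $\Omega$ is skew-symmetric with $\|\Omega\|\le1$, we have $|x-v_1|\le\beta$ and
$|z-v_2-\beta Xv_1|\le\beta^2/2$. Together with $|z|\le2\beta$ and $\|\Delta_t\|\le2$, this gives
\[
z^\top\Delta_tx\ge(v_2+\beta Xv_1)^\top\Delta_tv_1-5\beta^2.
\]
Let $y=\zeta/(n\beta^2)$, so that $(\bar a\rho)^2\zeta/(r^2d)\le y$. We take expectations, and use
$\E\ip{X}{\Delta_t}=\E\|\Delta_t\|_F^2$ and Lemma~\ref{lem:vantrees}:
\[
\E[z^\top\Delta_tx]\ge\frac{c_2\beta}{2(1+y)}-5\beta^2.
\]
By \eqref{eq:gain}, the expected gain of $u$ during the phase is at least
\[
c_1n\Bigl(\bar a-4\alpha\epsilon+\frac{c_2\epsilon}{1+y}-10\beta\epsilon\Bigr).
\]
For the learner, $\E[z_t^\top\Delta_tx_t]=0$ because $\widehat X_t$ is the posterior mean. By
\eqref{eq:gain} and \eqref{eq:rho}, its expected gain is at most
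$c_1(n\bar a-\kappa\zeta/2)=c_1n(\bar a-\alpha\epsilon y/2)$. Recalling that $c_2=32\alpha$ and
$\beta\le\alpha/4$, we find that the difference is at least
\[
c_1n\epsilon\alpha\Bigl(\frac{32}{1+y}+\frac{1+y}2-7\Bigr)\ge c_1n\epsilon\alpha.
\]

Summing over the phases, the expected regret against $u$ is at least
\[
c_1\alpha\epsilon T/2\ge c\min\bigl\{T,\ r\sqrt{dT\Lambda}\bigr\}.
\]
The vector $u$ depends only on $(X_j,O_j)_{j\le J}$, which are drawn before the game. For some value of
these variables, the conditional expected regret is at least as large. Fixing that value gives an
adaptive adversary and a deterministic comparator, which proves the theorem. \qed

\end{document}
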